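\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\kl}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\RTS}{\mathrm{REG}^{\textnormal{TS}}_T}
\newcommand{\RTW}{\mathrm{REG}^{\textnormal{2-TS}}_T}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\textsc{Change of Measure and Tight Regret Comparison between
Thompson Sampling and its Two Steps Variant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

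\begin{document}
\maketitle

\begin{abstract}
This paper compares Thompson Sampling, problem by problem, with the Two Steps
variant of~\cite{GROS}, which refreshes its posterior only every second round.
We show that the relative entropy between the trajectories of the two
algorithms is at most the entropy of the optimal action, whatever the horizon.
From a moment bound on their likelihood ratio we deduce that, for $K$ actions,
rewards in $[-1,1]$ and any prior,
\[
\RTS\le C_K\,T^{(1-\gamma)/2}\big(\RTW\big)^{\gamma},
\qquad \gamma=\frac1{\lceil\log_2K\rceil+4}.
\]
The exponent $\gamma$ is tight up to a factor $1+o(1)$ as $K\to\infty$. In
particular, there is a fixed two-dimensional linear bandit problem on which the
Two Steps variant has bounded regret, while Thompson Sampling has regret
$T^{1/2-(1+o(1))/(2\log_2K)}$. Without further assumptions, no inequality of
this form holds in the opposite direction.
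\end{abstract}

\section{Introduction}

In a bandit problem, an agent repeatedly picks an action and observes a reward
whose distribution it does not know. Its performance is measured by the
\emph{expected regret}, the reward it loses by not playing the best action from
the start. Thompson Sampling (TS)~\cite{Thompson} plays each action with the
posterior probability that it is the best one.

Russo and Van Roy~\cite{RVR} bounded the regret of TS by means of the entropy
$\ent(A^\star)$ of the optimal action, and Dong and Van Roy~\cite{DVR} replaced
this entropy by that of a quantized parameter. In order to chain such
quantizations, Gouverneur, Rodr\'iguez-G\'alvez, Oechtering and
Skoglund~\cite{GROS} introduced \emph{Two Steps Thompson Sampling} (2-TS), which
draws two actions from each posterior. They regard it as a slightly less
informed copy of TS, and suggest that a relation between the two regrets might
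carry their worst-case rate over to TS. This leads to a question that worst-case
rates do not address: \emph{on one and the same problem, how far apart can the
two algorithms be?}

Earlier work shows that stale posteriors do little harm in particular models.
For independent Gaussian priors, Kalkanl{\i} and \"Ozg\"ur~\cite{KO} proved that
slowly growing batches preserve the almost sure logarithmic regret, and Fan and
Glynn~\cite{FG} proved that short batches preserve the diffusion limit. Wu and
Wager~\cite{WW} and Qin and Russo~\cite{QR} gave guarantees under delayed
feedback. The closest problem-by-problem comparison we know is due to Sellke and
Valiant~\cite{SV}: if the arms are independent, TS makes at most twice as many
suboptimal plays in expectation as any other policy, and hence as 2-TS. That
result counts mistakes rather than regret, and it excludes the dependence between
arms found in linear bandits. Simchowitz et al.~\cite{Sim} compared the
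trajectories of TS under two different priors, with bounds that grow with the
horizon.

In this paper, we answer the question for arbitrary priors. When $\ent(A^\star)$
is finite, every almost sure property of 2-TS is shared by TS, and the converse
holds for Gaussian noise. The expected regrets can nevertheless differ
polynomially, and the better informed algorithm can be the worse one. We
determine by how much. Among problems with $K$ actions and bounded rewards on
which 2-TS has bounded regret, the supremum of the regret exponents of TS is
\begin{equation}\label{eq:headline}
\frac12-\frac{1}{2\log_2K+O(\log\log K)} .
\end{equation}
From~\cite{GROS} we use only the definition of the algorithm.

Section~\ref{sec:setup} describes the model and the two algorithms.
Section~\ref{sec:lr} studies their likelihood ratio, and Section~\ref{sec:main}
derives the regret comparison from it. Section~\ref{sec:linear} shows that the
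comparison is tight for linear bandit problems and examines its converse.
Section~\ref{sec:conclusion} lists open questions.

\section{Problem setup}\label{sec:setup}

A parameter $\Theta$ is drawn from a known prior on a standard Borel space. In
round $t$, the agent selects an action $A_t\in\cA$ using private randomness and
the history $H^t=(A_s,R_s)_{s<t}$. Given $\Theta$, $H^t$ and $A_t$, the reward
$R_t$ has a law $P_{A_t,\Theta}$ with mean $\mu(A_t,\Theta)$.

\subsection{The Bayesian expected regret}

The \emph{optimal action} $A^\star$ is a fixed measurable function of $\Theta$
that maximizes $\mu(\cdot,\Theta)$.

\begin{definition}[Bayesian expected regret]
The regret of a policy after $T$ rounds is
\[
\mathrm{REG}_T=\bE\Big[\sum_{t=1}^T\mu(A^\star,\Theta)-\mu(A_t,\Theta)\Big].
\]
\end{definition}

\begin{assumption}[Discrete optimal action]
The optimal action takes countably many values.
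\end{assumption}

The algorithms below play only these values, so we may discard all other actions.

\subsection{Thompson Sampling and the Two Steps variant}

Fix a sequence of $T$ actions and consider the joint law of $\Theta$ and the
rewards when this sequence is played. On that sequence, a policy that draws $A_t$
from $\pi_t(\cdot\,|H^t)$ gives $(\Theta,H^{T+1})$ the density
\begin{equation}\label{eq:density}
\prod_{t=1}^T\pi_t(A_t|H^t)
\end{equation}
with respect to this law. The density does not involve $\Theta$, so the posterior
is the same function of the history under every policy. We write $p_t$ for the
posterior law of $A^\star$ given $H^t$. Under every policy,
\begin{equation}\label{eq:mart}
\bE[p_{t+1}\,|\,H^t,A_t]=p_t .
\end{equation}
TS draws $A_t$ from $p_t$ in every round. For each odd $t$, 2-TS draws $A_t$ and
$A_{t+1}$ independently from $p_t$. The horizon $T$ is always even.

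\subsection{Notation}

We denote by $\bP$ and $\bQ$ the laws of $(\Theta,A_1,R_1,A_2,R_2,\dots)$ under
TS and 2-TS, and by $\bP_T$ and $\bQ_T$ the corresponding laws of
$(\Theta,H^{T+1})$. Logarithms are natural unless a base is shown.

\begin{definition}[$(K,d)$-problem]
A bandit problem is a \emph{$(K,d)$-problem} if $A^\star$ takes at most $K\ge2$
values, the rewards lie in $[-1,1]$, and the functions $\mu(\cdot,\theta)$ lie in
a linear space of dimension at most $d$.
\end{definition}

The last condition always holds with $d=K$. We use the following known result,
rescaled to rewards in $[-1,1]$.

\begin{lemma}[{\cite[Propositions 1 and 5]{RVR}}]\label{lem:rvr}
In a $(K,d)$-problem, an action $A_t$ drawn from $p_t$ satisfies
\[
\bE\big[\mu(A^\star,\Theta)-\mu(A_t,\Theta)\,\big|\,H^t\big]^2
\le 2d\,\bE\big[\kl(p_{t+1}\|p_t)\,\big|\,H^t\big].
\]
Consequently, $\RTS\le\sqrt{2dT\log K}$ for every prior.
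\end{lemma}

\section{Likelihood Ratio and Change of Measure Technique}\label{sec:lr}

The two algorithms differ only when the posterior of $A^\star$ moves during an
odd round. This posterior is a martingale, so its total movement is limited. We
turn this observation into bounds that do not depend on the horizon.

\subsection{The likelihood ratio}

By~\eqref{eq:mart}, $p_t(a)=0$ implies $p_{t+1}(a)=0$ almost surely. For
$p_t(a)>0$, we set $x_t(a)=p_{t+1}(a)/p_t(a)$.

\begin{proposition}[Likelihood ratio]\label{prop:lr}
The law $\bP_T$ has density $L_T=\prod_{t<T,\ t\textnormal{ odd}}x_t(A_{t+1})$
with respect to $\bQ_T$. With mutual informations computed under TS,
\[
\kl(\bP_T\|\bQ_T)=\sum_{t<T,\ t\textnormal{ odd}}\mi(A^\star;A_t,R_t\,|\,H^t)
\le\ent(A^\star).
\]
\end{proposition}

\begin{proof}
The formula for $L_T$ follows from~\eqref{eq:density}. Under TS, $A_{t+1}$ is
drawn from $p_{t+1}$, so
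$\bE_\bP[\log x_t(A_{t+1})]=\bE_\bP[\kl(p_{t+1}\|p_t)]=\mi(A^\star;A_t,R_t|H^t)$.
By the chain rule, the sum of these terms over all $t\le T$ is
$\mi(A^\star;H^{T+1})\le\ent(A^\star)$.
\end{proof}

The bound survives the passage to an infinite horizon. The proof of the next
statement, in Appendix~\ref{app:as}, follows the classical Hellinger argument
of~\cite{Kakutani,KLS}.

\begin{corollary}[Almost sure behavior]\label{cor:as}
If $\ent(A^\star)<\infty$, then $\bP\ll\bQ$. If, in addition, for each action $a$
the laws $P_{a,\theta}$ are mutually absolutely continuous, then $\bP$ and $\bQ$
are equivalent.
\end{corollary}

For example, with finitely many actions, Gaussian noise and any prior, the two
algorithms have the same almost sure growth rates for the regret and for the
number of plays of each action.

\subsection{Moments of the likelihood ratio}

Expected regret can be dominated by events of polynomially small probability,
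which relative entropy does not control. We therefore need a moment of $L_T$.
From now on, we set
\[
\ell=\lceil\log_2K\rceil+2 .
\]

\begin{proposition}[Moment bound]\label{prop:moment}
Suppose that $A^\star$ takes at most $K\ge 2$ values. If $0<\lambda<1$ and
$(1+\lambda)K^\lambda<2$, then for every $T$,
\[
\bE_\bP[L_T^\lambda]\le\frac{1-\lambda}{2-(1+\lambda)K^\lambda}.
\]
In particular, $\bE_\bP[L_T^{1/\ell}]\le2\ell$.
\end{proposition}

The proof, in Appendix~\ref{app:moment}, charges the growth of $L_T^\lambda$ to
the decrease of the Tsallis potential $\sum_ap_t(a)^{1-\lambda}$. Such potentials
were used to bound Bayesian regret in~\cite{LS}. The way the charges are
accumulated goes back to Khas'minskii~\cite{Khas}, and the conclusion is a
reverse H\"older inequality of the kind known for BMO
martingales~\cite{Kazamaki}. The threshold $K^\lambda\approx2$ is responsible for
the base of the logarithm in~\eqref{eq:headline}.

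\section{Main result}\label{sec:main}

We now compare the two regrets. Each algorithm generates its own data, and no
independence between the arms is assumed.

\begin{theorem}[Regret comparison]\label{thm:main}
Let $\gamma=1/(\lceil\log_2K\rceil+4)$ and $V=2+\sqrt{2dT\log K}$. In every
$(K,d)$-problem and for every $T$,
\[
\RTS\le\big(2\ell^2V\big)^{1-\gamma}\,\big(\RTW\big)^{\gamma}.
\]
Moreover, $\bP_T(E)\le2\ell\,\bQ_T(E)^{1/(\ell+1)}$ for every event $E$.
\end{theorem}

\begin{proof}
Let $g_t=\bE[\mu(A^\star,\Theta)-\mu(A_t,\Theta)\,|\,H^t,A_t]\in[0,2]$ and
$G=\sum_{t\le T}g_t$. This is the same function of the history under both
algorithms, with $\bE_\bP[G]=\RTS$ and $\bE_\bQ[G]=\RTW$. After round $t$, TS
continues as TS started from the current posterior. Lemma~\ref{lem:rvr}
therefore gives
\begin{equation}\label{eq:future}
\bE_\bP\Big[\sum_{s=t}^Tg_s\,\Big|\,H^{t+1}\Big]\le V .
\end{equation}
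We then have
\begin{align*}
\big(\RTS\big)^{\ell+2}
&\stackrel{(a)}{\le}\bE_\bP[G/L_T]\cdot\bE_\bP\big[L_T^{1/\ell}\big]^{\ell}
   \cdot\bE_\bP[G^{\ell+1}]\\
&\stackrel{(b)}{\le}\RTW\cdot\bE_\bP\big[L_T^{1/\ell}\big]^{\ell}
   \cdot\bE_\bP[G^{\ell+1}]\\
&\stackrel{(c)}{\le}\RTW\cdot(2\ell)^\ell\cdot(\ell+1)!\,V^{\ell+1}\\
&\stackrel{(d)}{\le}\RTW\cdot(2\ell^2V)^{\ell+1},
\end{align*}
where (a) is H\"older's inequality with weights $\frac1{\ell+2}$,
$\frac\ell{\ell+2}$ and $\frac1{\ell+2}$; (b) holds because
$\bE_\bP[G/L_T]=\bE_\bQ[G\mathbf 1\{L_T>0\}]$; (c) uses
Proposition~\ref{prop:moment}, and Lemma~\ref{lem:energy} together
with~\eqref{eq:future}; and (d) uses $(\ell+1)!\le\ell^{\ell+1}$. Since
$\gamma=1/(\ell+2)$, this is the first claim. H\"older's inequality also gives
\[
\bP_T(E)^{\ell+1}\le\bE_\bP[\mathbf 1_E/L_T]\cdot\bE_\bP[L_T^{1/\ell}]^\ell
\le\bQ_T(E)\,(2\ell)^\ell ,
\]
which implies the second claim.
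\end{proof}

By the second claim, a regret bound that fails for 2-TS with probability at most
$(\varepsilon/2\ell)^{\ell+1}$ holds, unchanged, for TS with probability at least
$1-\varepsilon$.

\section{Applications to linear bandit problems}\label{sec:linear}

As in~\cite{GROS}, a $d$-dimensional linear bandit problem has actions and
parameters in $\bR^d$ and mean rewards $\mu(a,\theta)=\langle a,\theta\rangle$.
The reward laws are otherwise unrestricted. With $K$ actions and rewards in
$[-1,1]$, it is a $(K,d)$-problem. Theorem~\ref{thm:main} shows that whenever
2-TS improves polynomially on the rate $\sqrt T$, so does TS.

\begin{corollary}[Regret exponents]\label{cor:exp}
Let $0\le\alpha<1/2$. If $\RTW=O(T^\alpha)$ in a $(K,d)$-problem, then
$\RTS=O\big(T^{1/2-\gamma(1/2-\alpha)}\big)$.
\end{corollary}

A small example shows why the exponent $\alpha$ is not simply inherited. Take
three actions $o,+,-$, and set $\varepsilon=T^{-1/6}$ and $\Delta=1/(4\sqrt T)$.
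With probability $1-\varepsilon$, their rewards are the constants $1,0,0$.
Otherwise a fair sign $\sigma$ is drawn, $o$ pays $(\sigma-3)/4$, and the actions
$\pm$ pay random signs with means $\pm\sigma\Delta$. Any reward reveals which
case holds, and the reward of $o$ also reveals $\sigma$. An agent that learns
that it is in the second case without playing $o$ is trapped. It never plays $o$,
and by Pinsker's inequality it errs with probability at least $1/3$ in each
round. TS is trapped with probability $\varepsilon^2$, and 2-TS with probability
$\varepsilon^3$. Hence $\RTS\ge T^{1/6}/6$, while $\RTW\le5$.

The next theorem shows that essentially the whole loss allowed by
Corollary~\ref{cor:exp} occurs, with a prior that does not depend on $T$.

\begin{theorem}[Tightness]\label{thm:tight}
For every sufficiently large $K$, there is a number $\gamma'$ with
\[
1/\gamma'=\log_2K-O(\log\log K)
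\]
and the following property. For each $\alpha\in[0,1/2)$, there are a constant
$c>0$ and a two-dimensional linear bandit problem, with at most $K$ actions on
the unit circle and rewards in $[-1,1]$, such that for all large $T$,
\[
\RTW\le9\,T^\alpha\qquad\text{and}\qquad
\RTS\ge c\,T^{1/2-\gamma'(1/2-\alpha)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:tight}. The environment issues hints, each of
which raises the posterior probability of one action to a small value $\delta$
for a single round. TS plays the hinted action with probability $\delta$. With
the same probability the hint is correct, and learning ends. Thus TS follows $j$
false hints with probability about $2^{-j}$. Since 2-TS never acts on a live
hint, it does so only by luck, with probability about $K^{-j}$. We arrange that
following many false hints leads into a trap.

With $\alpha=0$, Corollary~\ref{cor:exp} and Theorem~\ref{thm:tight}
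give~\eqref{eq:headline}. In our construction $A^\star=\Theta/\|\Theta\|$, so
neither algorithm changes if the action set is enlarged to the unit ball, the
setting of~\cite[Proposition 3]{GROS}.

\begin{corollary}[Unit ball]
For every $\varepsilon>0$, there is a linear bandit problem on the unit ball of
$\bR^2$, with rewards in $[-1,1]$, such that $\RTW=O(1)$ and
$\RTS=\Omega(T^{1/2-\varepsilon})$.
\end{corollary}

The roles of the algorithms in Theorem~\ref{thm:main} cannot be exchanged,
because 2-TS may play an action that has just been ruled out.

\begin{proposition}[No general converse]\label{prop:noconverse}
There are absolute constants $c,C>0$ such that, for every $T\ge4$, some
two-dimensional linear bandit problem with four actions and rewards in $[-1,1]$
has $\RTS\le C/\sqrt T$ and $\RTW\ge c\sqrt T$.
\end{proposition}

A converse does hold when no single reward is conclusive, for instance for
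Bernoulli rewards with means bounded away from $0$ and $1$.

\begin{proposition}[Converse for bounded likelihood ratios]\label{prop:converse}
Consider a $(K,d)$-problem with $P_{a,\theta}\le D\,P_{a,\theta'}$ for all
$a,\theta,\theta'$. Let $k=\lceil4D^2\log K\rceil$ and $V'=4+2\sqrt{dT\log K}$.
Then
\[
\RTW\le(2kV')^{\frac{k+1}{k+2}}\big(\RTS\big)^{\frac1{k+2}} .
\]
\end{proposition}

For such problems, TS improves polynomially on $\sqrt T$ if and only if 2-TS
does. The two propositions are proved in Appendices~\ref{app:noconverse}
and~\ref{app:converse}.

\section{Conclusion}\label{sec:conclusion}

We compared Thompson Sampling with its Two Steps variant on individual problems.
The entropy of the optimal action bounds the relative entropy between their
trajectories, and the number of actions governs how far apart their expected
regrets can be. Theorems~\ref{thm:main} and~\ref{thm:tight} identify the exponent
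of the comparison as $(1+o(1))/\log_2K$. The matching example uses specially
designed reward laws. We do not know whether TS can be polynomially worse than
2-TS for a fixed prior with bounded means and Gaussian noise. The exact exponent
for small $K$, and its dependence on the batch length for longer batches, are
also left open.

\begin{thebibliography}{99}

\bibitem{GROS} A. Gouverneur, B. Rodr\'iguez-G\'alvez, T. J. Oechtering and
M. Skoglund. Chained information-theoretic bounds and tight regret rate for
linear bandit problems. arXiv:2403.03361, 2024.

\bibitem{Thompson} W. R. Thompson. On the likelihood that one unknown probability
exceeds another in view of the evidence of two samples. \emph{Biometrika} 25, 1933.

\bibitem{RVR} D. Russo and B. Van Roy. An information-theoretic analysis of
Thompson sampling. \emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem{DVR} S. Dong and B. Van Roy. An information-theoretic analysis for
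Thompson sampling with many actions. \emph{NeurIPS}, 2018.

\bibitem{KO} C. Kalkanl{\i} and A. \"Ozg\"ur. Asymptotic performance of Thompson
sampling in the batched multi-armed bandits. arXiv:2110.00158, 2021.

\bibitem{FG} L. Fan and P. W. Glynn. Diffusion approximations for Thompson
sampling in the small gap regime. arXiv:2105.09232.

\bibitem{WW} H. Wu and S. Wager. Thompson sampling with unrestricted delays.
arXiv:2202.12431, 2022.

\bibitem{QR} C. Qin and D. Russo. Adaptivity and confounding in multi-armed
bandit experiments. arXiv:2202.09036, 2022.

\bibitem{SV} M. Sellke and G. Valiant. Thompson sampling is 2-competitive for
mistakes. arXiv:2607.12389, 2026.

\bibitem{Sim} M. Simchowitz et al. Bayesian decision-making under misspecified
priors with applications to meta-learning. \emph{NeurIPS}, 2021.

\bibitem{Kakutani} S. Kakutani. On equivalence of infinite product measures.
\emph{Ann. of Math.} 49, 1948.

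\bibitem{KLS} Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the question
of absolute continuity and singularity of probability measures.
\emph{Math. USSR Sbornik} 33, 1977.

\bibitem{LS} T. Lattimore and Cs. Szepesv\'ari. An information-theoretic approach
to minimax regret in partial monitoring. \emph{COLT}, 2019.

\bibitem{Khas} R. Z. Khas'minskii. On positive solutions of the equation
$\mathfrak Au+Vu=0$. \emph{Theory Probab. Appl.} 4, 1959.

\bibitem{Kazamaki} N. Kazamaki. \emph{Continuous Exponential Martingales and
BMO}. Springer, 1994.

\bibitem{Garsia} A. M. Garsia. \emph{Martingale Inequalities}. Benjamin, 1973.

\bibitem{Shamir} A. Shamir. How to share a secret. \emph{Commun. ACM} 22, 1979.

\bibitem{BL} J. Benaloh and J. Leichter. Generalized secret sharing and monotone
functions. \emph{CRYPTO}, 1988.

\end{thebibliography}

\appendix

\section{Additional Lemmata}

The first lemma is the classical energy inequality; see~\cite{Garsia,Kazamaki}.

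\begin{lemma}\label{lem:energy}
Let $g_1,\dots,g_T\ge0$ be adapted to a filtration $(\mathcal F_t)$, with
$\bE[\sum_{s\ge t}g_s|\mathcal F_t]\le V$ for all $t$. Then
$\bE[(\sum_tg_t)^j]\le j!\,V^j$ for every integer $j\ge1$.
\end{lemma}

\begin{proof}
We have $(\sum_tg_t)^j\le j!\sum_{t_1\le\dots\le t_j}g_{t_1}\cdots g_{t_j}$.
Conditioning on $\mathcal F_{t_{j-1}}$ bounds the sum over $t_j$ by $V$. Repeat
for the remaining indices.
\end{proof}

The second lemma adapts Shamir's secret sharing~\cite{Shamir} to real evaluation
points. These can be drawn independently without ever colliding.

\begin{lemma}\label{lem:share}
For each $j\ge1$, there are mutually singular laws $\nu_j^+$ and $\nu_j^-$ on
real polynomials $F$ of degree less than $j$ such that, for all
$u_1,\dots,u_{j-1}\in[1,2]$, the vector $(F(u_1),\dots,F(u_{j-1}))$ has the same
law under both.
\end{lemma}

\begin{proof}
Identify $F$ with its coefficients $v=(v_0,\dots,v_{j-1})$, where $v_0=F(0)$. The
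function
\[
h(v)=\cos(2^jv_0)\prod_{i=0}^{j-1}\frac{1-\cos v_i}{\pi v_i^2}
\]
is integrable, and its Fourier transform $\hat h$ is supported in the two cubes
$(\pm2^j,0,\dots,0)+[-1,1]^j$. In particular, $\int h=0$. Let $\nu_j^\pm$ have
densities proportional to the positive and negative parts of $h$, which have
equal mass.

Let $v'$ be the coefficient vector of $\prod_{i=1}^{j-1}(1-x/u_i)$, so that
$v'_0=1$ and $\|v'\|_1\le2^{j-1}$. Every linear combination of the values
$F(u_i)$ has the form $\langle\xi,v\rangle$ with $\langle\xi,v'\rangle=0$. On the
two cubes, however, $|\langle\xi,v'\rangle|\ge2^j-2^{j-1}>0$. Hence
$\hat h(\xi)=0$ for every such combination, and the characteristic functions of
the vector under $\nu_j^+$ and $\nu_j^-$ agree.
\end{proof}

This lets us prescribe what the agent learns as a function of its \emph{count
vector} $\bn=(n_a)_{a\in\cA}$, where $n_a$ is the number of plays of $a$ so far.
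We write $|\bn|=\sum_an_a$.

\begin{definition}[Script]
A \emph{script} consists of a finite set $\cA$ of unit vectors in $\bR^2$, a
number $0<\eta\le1/8$, a random element $Z$ of a standard Borel space, and the
following measurable functions of $Z$: an action $A^\star\in\cA$, a scale
$\Delta\in\{\eta,\eta^2,\dots\}$, and countably valued \emph{messages} $W_\bn$.
We require that $W_{\mathbf 0}$ is constant, and that $W_{\bn'}$ is a function of
$W_\bn$ whenever $\bn'\le\bn$ coordinatewise.
\end{definition}

Conditional laws given $W_\bn$ are always computed under the law of $Z$, with
$\bn$ held fixed.

\begin{lemma}\label{lem:script}
For every script there is a two-dimensional linear bandit problem with rewards in
$[-1,1]$ and parameter $\Theta=\rho A^\star$, where $\Delta\le\rho<2\Delta$, that
has the following properties.

\textnormal{(i)} Let $\bn$ be the count vector after $t$ rounds. The history
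determines $W_\bn$. If $\Delta\le\Delta_0$ almost surely given $W_\bn$, then
$p_{t+1}$ is pointwise within a factor $e^{12t\Delta_0}$ of the law of $A^\star$
given $W_\bn$. In particular, these two laws have the same support.

\textnormal{(ii)} Let $t_0\le T$ be even, let $t_0\Delta_0\le1/12$, and let $E$
be an event determined by the first $t_0$ rounds. Suppose that on $E$, given
$W_\bn$, we have $\Delta=\Delta_0$ and $A^\star$ is uniform on $\{a_0,-a_0\}$,
both at time $t_0$ and after any further plays of $\pm a_0$. Then the expected
regret that 2-TS incurs on $E$ after round $t_0$ is at most
\[
8\,\bQ(E)\min\{1/\Delta_0,\ \Delta_0T\}.
\]
If $T\Delta_0^2\le2^{-9}$, the regret of either algorithm is at least
$(T-t_0)\Delta_0/8$ times its probability of $E$.
\end{lemma}

\begin{proof}
\emph{Construction.} We combine thresholds in the standard way~\cite{BL}. For
each $\bn'\ne\mathbf 0$, encode $W_{\bn'}$ as a sequence of signs. Write each
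sign as a product $\prod_{a:n'_a\ge1}s_a$ of signs, chosen uniformly among all
such factorizations. For each factor, assign to action $a$ a polynomial drawn
from $\nu^{s_a}_{n'_a}$. All these draws use independent randomness.

Let $\omega$ consist of $Z$ and all the polynomials. Fix a Borel injection
$\iota$ into $[0,1)$, and set $\Theta=\Delta(1+\iota(\omega))A^\star$. Then
$\Theta$ determines $\omega$, and $A^\star$ is the unique optimal action.

When $a$ is played, draw independently a point $U$ uniform on $[1,2]$, a sign $X$
with mean $2\langle a,\Theta\rangle$, and a fair sign $X'$. Let $Y\in[0,1]$ be an
injective Borel code for $U$ and the values at $U$ of all polynomials assigned to
$a$. The reward is
\[
R=X/2+X'Y/4 .
\]
It has mean $\langle a,\Theta\rangle$, and it determines $X$ and $Y$.

\emph{Proof of (i).} Let $\bP^0$ be the experiment in which the signs $X$ are
fair and the agent applies the same decision rule. Consider a fixed action
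sequence with count vector $\bn$. If $\bn'\le\bn$, the polynomials belonging to
$\bn'$ can be interpolated. They determine $W_{\bn'}$, and their law depends on
$Z$ only through $W_{\bn'}$. Otherwise $n_a<n'_a$ for some $a$. By
Lemma~\ref{lem:share}, the values seen on that action do not depend in law on its
factors $s_a$, and the other factors are fair signs independent of $Z$. So the
observed values belonging to $\bn'$ have a law that does not depend on $Z$.

Therefore the history determines $W_\bn$, and under $\bP^0$ the posterior of $Z$
is its law given $W_\bn$. By~\eqref{eq:density}, this extends to adaptive
policies. Over $t$ rounds, the actual experiment has density
\[
\Lambda_t=\prod_{s\le t}\big(1+2X_s\langle A_s,\Theta\rangle\big)
\]
with respect to $\bP^0$. When $\Delta\le\Delta_0$, this density lies in
$[e^{-8t\Delta_0},e^{4t\Delta_0}]$. Bayes' rule gives (i).

\emph{Proof of (ii).} On $E$, both algorithms play only $\pm a_0$ after round
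$t_0$, and each mistake costs $2\rho\in[2\Delta_0,4\Delta_0]$. Given $\Theta$,
the subsequent signs $X_s\langle A_s,A^\star\rangle$ are independent with mean
$2\rho$. By Hoeffding's inequality, a majority vote after $j$ further rounds
misidentifies $A^\star$ with probability at most $e^{-2j\Delta_0^2}$. A posterior
sample differs from this vote with the same probability as $A^\star$ does, so it
errs with at most twice that probability. Given $E$, the expected number of later
mistakes of 2-TS is thus at most
\[
\sum_{j=0,2,4,\dots}4e^{-2j\Delta_0^2}\le2/\Delta_0^2 .
\]
It is also at most $T$, which proves the upper bound.

For the lower bound, fix $t_0<t\le T$ and write
$\Lambda_t=\Lambda_{t_0}\Lambda'$. On $E$ we have $\Lambda_{t_0}\in[1/2,2]$.
Under $\bP^0$, given $\Theta$ and the first $t_0$ rounds, $\Lambda'$ has mean $1$
and, on $E$, variance at most $(1+16\Delta_0^2)^T-1\le1/16$. Hence
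$\bE^0[|\Lambda'-1|\mathbf 1_E]\le\bP^0(E)/4$. Moreover,
$\bP^0(E,\,A_t\ne A^\star)=\bP^0(E)/2$ by the hypothesis on the messages. The
actual probability of $E\cap\{A_t\ne A^\star\}$ is therefore at least
$\frac12(\frac12-\frac14)\bP^0(E)$, which is at least $1/16$ of the actual
probability of $E$. Summing over $t$ completes the proof.
\end{proof}

\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:as}}\label{app:as}

Proposition~\ref{prop:lr} gives $\sup_T\bE_\bQ[L_T\log L_T]<\infty$. The
$\bQ$-martingale $(L_T)$ is thus uniformly integrable, and its limit $L_\infty$
is the density of $\bP$ with respect to $\bQ$.

For the second claim, let $y_t=\sqrt{x_t(A_{t+1})}-1$ for odd $t$. Under the
additional assumption, the law of finitely many rewards given $A^\star=a$ is
equivalent to their unconditional law. Hence $y_t>-1$ almost surely. Under $\bQ$,
\[
\bE_\bQ[y_t^2|H^{t+1}]=\sum_a\big(\sqrt{p_{t+1}(a)}-\sqrt{p_t(a)}\big)^2
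\le\kl(p_{t+1}\|p_t),\qquad
\bE_\bQ[y_t|H^{t+1}]=-\tfrac12\bE_\bQ[y_t^2|H^{t+1}].
\]
The chain rule gives $\sum_t\bE_\bQ[y_t^2]\le\ent(A^\star)$. So $\sum_ty_t^2$
converges almost surely. The series $\sum_ty_t$ also converges, because it is an
$L^2$-bounded martingale plus a summable drift. It follows that
$L_\infty=\prod_t(1+y_t)^2>0$ almost surely under $\bQ$, and so
$\bQ\ll\bP$.\qed

\subsection{Proof of Proposition~\ref{prop:moment}}\label{app:moment}

Let $c=(1+\lambda)/(1-\lambda)$, and define
\[
\Phi(p)=1-c\Big(K^\lambda-\sum_ap(a)^{1-\lambda}\Big).
\]
The sum lies in $[1,K^\lambda]$. Hence $\Phi$ is a concave function with values
in $[\phi_0,1]$, where $\phi_0=(2-(1+\lambda)K^\lambda)/(1-\lambda)>0$.

Consider the nonnegative functions
\[
f(x)=x^{1+\lambda}-1-(1+\lambda)(x-1),\qquad
h(x)=1+(1-\lambda)(x-1)-x^{1-\lambda}.
\]
Both vanish at $1$, we have $f'(x)=c\,x^\lambda h'(x)$, and $h'(x)$ has the sign
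of $x-1$. Integrating from $1$ to $x$ gives
\begin{equation}\label{eq:fh}
f(x)\le c\max\{1,x\}^\lambda\,h(x)\qquad(x\ge0).
\end{equation}
For odd $t$, with sums over the support of $p_t$, put
\[
\chi_t=\sum_ap_{t+1}(a)x_t(a)^\lambda-1=\sum_ap_t(a)f(x_t(a))\ge0 .
\]
Since $\max\{1,x_t(a)\}\le1/p_t(a)$ and $\bE[x_t(a)|H^t]=1$,
inequality~\eqref{eq:fh} yields
\begin{equation}\label{eq:charge}
\bE[\chi_t|H^t]\le c\sum_ap_t(a)^{1-\lambda}\,\bE[h(x_t(a))|H^t]
=\Phi(p_t)-\bE[\Phi(p_{t+1})|H^t].
\end{equation}
Consequently,
\begin{align}
\bE_\bP\big[x_t(A_{t+1})^\lambda\Phi(p_{t+2})\,\big|\,H^t\big]
&\stackrel{(a)}{\le}\bE_\bP\big[x_t(A_{t+1})^\lambda\Phi(p_{t+1})\,\big|\,H^t\big]
\nonumber\\
&\stackrel{(b)}{=}\bE_\bP\big[(1+\chi_t)\Phi(p_{t+1})\,\big|\,H^t\big]
\stackrel{(c)}{\le}\Phi(p_t),\label{eq:super}
\end{align}
where (a) uses~\eqref{eq:mart} and Jensen's inequality given $(H^{t+1},A_{t+1})$;
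(b) holds because $A_{t+1}$ is drawn from $p_{t+1}$; and (c) uses $\chi_t\ge0$,
$\Phi\le1$ and~\eqref{eq:charge}. Iterating over the odd rounds, we obtain
\[
\phi_0\,\bE_\bP[L_T^\lambda]\le\bE_\bP[L_T^\lambda\Phi(p_{T+1})]\le\Phi(p_1)\le1 .
\]
Finally, let $\lambda=1/\ell$. Then $K^\lambda\le2\cdot4^{-\lambda}$, so
$(1+\lambda)K^\lambda\le2(e/4)^\lambda\le2-2\lambda(1-e/4)\le2-\lambda/2$. The
bound is then at most $2\ell$.\qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

We apply Lemma~\ref{lem:script} to a script that runs in blocks. The first part
of a block issues hints and tests whether enough of them were followed. The
posterior does not depend on the order of the plays, so the second part equalizes
the counts before the same actions are used again.

\paragraph{Step 1: the script.}
Let $m=\lceil(\log K)^2\rceil$, $M=m^2$ and $\delta=1/(2m)$. Let $S$ be the
largest even integer with $MS\le K-3$, and set
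\[
N=MS,\quad z=\frac S{3M},\quad w=(1-\delta)^{M-1},\quad q=\frac w{N^5},\quad
\eta=(2z^{-m})^{1/(1-2\alpha)} .
\]
We take $K$ so large that $m\ge2$, $S\ge4M^2$, $N\ge600\sqrt m$ and
$2z^{-m}\le N^{-3}$. In particular, $\eta\le N^{-3}$.

The actions are $N+3$ distinct unit vectors: an action $o$, a pair $\pm a_0$, and
$N$ \emph{regular} actions split into groups $\cG_1,\dots,\cG_M$ of size $S$.
With $t_b=(b-1)N$, block $b\ge1$ consists of the rounds $t_b+1,\dots,t_{b+1}$.

The variable $Z$ has independent components: a fair sign $\sigma$,
\emph{pointers} $J_{b,i}$ uniform on $\cG_i$ for $b\ge1$ and $i\le M$, and a
\emph{type}. Let $r_b(\bn)=\#\{i:n_{J_{b,i}}\ge b\}$. The types of block $b$ have
scale $\Delta=\eta^b$ and are listed below. Their prior probabilities are
proportional to their weights.

\begin{center}
\begin{tabular}{llll}
\hline
Type & $A^\star$ & Weight$/q^{b-1}$ & Exposed at $\bn$ when\\
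\hline
hint$(b,i)$, $i<M$ & $J_{b,i}$ & $\delta(1-\delta)^{i-1}$ & $|\bn|\ge t_b+2i$\\
hint$(b,M)$ & $J_{b,M}$ & $w$ & $|\bn|\ge t_b+2M$\\
test$(b)$ & $o$ & $w/N$ &
  ($|\bn|\ge t_b+2M$ and $r_b(\bn)\ge m$), or $|\bn|\ge t_{b+1}$\\
fill$(b,a)$, $a$ regular & $a$ & $w/N^3$ & $n_a\ge b$, or $|\bn|\ge t_{b+1}$\\
check$(b)$ & $o$ & $w/N^4$ &
  $n_a\ge b$ for all regular $a$, or $|\bn|\ge t_{b+2}$\\
trap$(b)$ & $\sigma a_0$ & $w/N^5$ & $|\bn|\ge t_{b+1}$\\
\hline
\end{tabular}
\end{center}

The message $W_\bn$ contains the pointers $J_{b,i}$ with $t_b+2i-1\le|\bn|$. It
contains the true type if that type is exposed at $\bn$. If $n_o\ge1$, it
contains both the type and $A^\star$. Each exposure condition is monotone in
$\bn$ and uses only pointers that have been revealed, so this is a script.

In units of $q^{b-1}$, the types hint$(b,i),\dots,$ hint$(b,M)$ have total weight
$(1-\delta)^{i-1}$, and the blocks $b,b+1,\dots$ have total weight between $1$
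and $2$. We use the following consequence of the table.

\begin{quote}
$(\ast)$ The types listed after the hints of block $b$, together with all later
blocks, weigh at most $2/N$ times hint$(b,M)$. The same holds for the types after
test$(b)$ relative to test$(b)$, and for the types after the fills relative to
one fill type. The later blocks weigh at most $2/N$ times check$(b)$.
\end{quote}

\paragraph{Step 2: reduction to the silent run.}
Suppose that $n_o=0$ and that $W_\bn$ contains no type. Given $W_\bn$, the type
is distributed over the unexposed types in proportion to their weights, while
$\sigma$ and the unrevealed pointers remain uniform. Call the resulting law of
$A^\star$ the \emph{silent posterior}. The \emph{silent run} of an algorithm
draws the pointers uniformly, uses the silent posterior in place of $p_t$, and
stops when it plays $o$.

Let $E_b$ be the event that the type is trap$(b)$ and $o$ is not played in the
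first $b$ blocks. If the type is trap$(b)$, the messages used in these blocks
contain no type until $o$ is played. In a round of block $b'$, every unexposed
type has scale at most $\eta^{\max\{b'-1,1\}}$, and at most $b'N$ rounds have
passed. By Lemma~\ref{lem:script}(i), each action probability is within a factor
$e^{24N\eta}$ of its silent value. Over $bN$ rounds, these factors multiply to at
most $e^{24b/N}\le2^b$. The prior probability of trap$(b)$ lies in $[q^b/2,q^b]$.
Thus, if the silent run of an algorithm survives $b$ blocks with probability
$s_b$, then the probability of $E_b$ under that algorithm lies in
\begin{equation}\label{eq:silent}
\big[\tfrac12(q/2)^bs_b,\ (2q)^bs_b\big].
\end{equation}

\paragraph{Step 3: the silent run of TS.}
Suppose that at time $t_b$ every regular action has been played exactly $b-1$
times. Then all types of earlier blocks are exposed. We bound from below the
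probability that block $b$ plays every regular action exactly once. In each
round, we let TS first sample a type and then an action.

For the first $2M$ rounds, consider the simplified process in which only the hint
types of block $b$ have weight. By $(\ast)$, the silent run samples each of these
types with at least $(1+2/N)^{-1}$ times its simplified probability. In the
simplified process, the sampled types are independent. Call it a \emph{hit} if
hint$(b,i)$ is sampled in round $t_b+2i$, in which case $J_{b,i}$ is played. For
each $i<M$, a hit has probability $\delta$. So there are at least $m$ hits with
probability at least $\binom{M-1}m\delta^mw$. Given the sampled types, the $2M$
actions are independent and each is uniform on a group, because each pointer is
used at most once. They are therefore distinct with conditional probability at
least $1-2M^2/S\ge1/2$.

After at least $m$ hits and $2M$ distinct actions, test$(b)$ and all hints of
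block $b$ are exposed. By $(\ast)$, each remaining round of the block then plays
a regular action not yet used in this block with probability at least
$(1+2/N)^{-1}$. Altogether, the block plays every regular action once with
probability at least
\[
s=\frac1{2e^2}\binom{M-1}m\delta^mw ,
\]
and induction gives $s_b\ge s^b$. From $m!\le e\sqrt m\,(m/e)^m$ and
$\log(1-\delta)\ge-\delta-\delta^2$, we get
\[
\binom{M-1}m\delta^m\ge\frac{((m-1)/2)^m}{m!}\ge\frac{(e/2)^m}{4e\sqrt m},
\qquad w^2\ge e^{-m-1/2}.
\]
Hence $qs/2\ge2^{-m}N^{-5}/(16e^{7/2}\sqrt m)\ge2^{-m}N^{-6}$,
and~\eqref{eq:silent} gives
\begin{equation}\label{eq:PE}
\bP(E_b)\ge\tfrac12\big(2^{-m}N^{-6}\big)^b .
\end{equation}

\paragraph{Step 4: the silent run of 2-TS.}
We show that, given any surviving past up to time $t_b$, the run survives block
$b$ with probability at most $ez^{-m}$. Let
$\kappa=\sum_{a\text{ regular}}(b-1-n_a)_+$ be the deficit at time $t_b$. The
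regular counts sum to at most $(b-1)N$, so at most $\kappa$ regular actions have
$n_a\ge b$.

Suppose first that $\kappa\ge m$. Then check$(b-1)$ is unexposed in the
posteriors used for the first $m$ rounds of the block, and all other unexposed
types belong to blocks $b$ or later. By $(\ast)$, each of these rounds avoids $o$
with probability at most $2/N\le1/z$. The claim follows.

Suppose now that $\kappa<m$. During the first $2M$ rounds, 2-TS uses the
posteriors at $|\bn|=t_b+2i$ for $0\le i<M$. At these times, every revealed
pointer of block $b$ belongs to an exposed hint type, and test$(b)$ is unexposed
whatever the pointers are. These $2M$ actions are therefore independent of
$J_{b,1},\dots,J_{b,M}$. Condition on them, and let $\mathcal B$ be the set of
regular actions with $n_a\ge b$ at time $t_b+2M$. Then
$|\mathcal B|\le\kappa+2M\le3M$, and $r=\#\{i:J_{b,i}\in\mathcal B\}$ satisfies
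\[
\bE[z^r]=\prod_{i=1}^M\Big(1+(z-1)\frac{|\mathcal B\cap\cG_i|}S\Big)
\le e^{3Mz/S}=e .
\]
The pointers of block $b$ are distinct, so one play increases $r_b(\bn)$ by at
most one. If $r<m$, then test$(b)$ is unexposed in the posteriors used for the
next $m-r$ rounds, all of which lie in block $b$. Any unexposed type of an
earlier block has optimal action $o$. By $(\ast)$, each of these rounds avoids
$o$ with probability at most $2/N\le1/z$. The survival probability is thus at
most $\bE[\min\{1,z^{r-m}\}]\le ez^{-m}$, as claimed.

Since $2eq\le1$, the bound~\eqref{eq:silent} gives
\begin{equation}\label{eq:QE}
\bQ(E_b)\le z^{-mb}.
\end{equation}

\paragraph{Step 5: the regrets.}
If the type belongs to block $b$, the first $(b+1)N$ rounds cost at most
$4\eta^b(b+1)N\le1$. After these rounds, the message determines $A^\star$ unless
$E_b$ holds. Whenever $bN\le T$, Lemma~\ref{lem:script}(ii) applies to $E_b$ with
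$t_0=bN$ and $\Delta_0=\eta^b$. We have
$\min\{1/\Delta_0,\Delta_0T\}\le T^\alpha\Delta_0^{-(1-2\alpha)}$.
With~\eqref{eq:QE} and the definition of $\eta$, this yields
\[
\RTW\le1+8T^\alpha\sum_{b\ge1}z^{-mb}(2z^{-m})^{-b}\le9T^\alpha .
\]
For TS, define $\gamma'$ by $2^{-m}N^{-6}=(2z^{-m})^{\gamma'}$. Since
$\log z=\log K-O(\log\log K)$ and $m\ge(\log K)^2$,
\[
\frac1{\gamma'}=\frac{m\log z-\log2}{m\log2+6\log N}=\log_2K-O(\log\log K).
\]
Let $b$ be the least positive integer with $T\eta^{2b}\le2^{-9}$. Then
$\eta^b\ge\eta\,2^{-9/2}T^{-1/2}$, and $bN\le T/2$ for large $T$.
Lemma~\ref{lem:script}(ii) and~\eqref{eq:PE} give
\[
\RTS\ge\frac T{32}\big(\eta^b\big)^{1+(1-2\alpha)\gamma'}
\ge c\,T^{1/2-\gamma'(1/2-\alpha)},
\]
where $c>0$ depends only on $K$ and $\alpha$.\qed

\subsection{Proof of Proposition~\ref{prop:noconverse}}\label{app:noconverse}

Take four distinct unit vectors $a_1,o,a_0,-a_0$. Let $Z=A^\star$ be uniform on
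them, and let $\Delta=\eta=2^{-9/2}T^{-1/2}$. The message $W_\bn$ states whether
$A^\star=a_1$ if $n_{a_1}\ge1$, and whether $A^\star=o$ if $n_{a_1}\ge2$. It
contains $A^\star$ if $n_o\ge1$. Apply Lemma~\ref{lem:script} to this script.

With probability $1/32$, we have $A^\star\in\{a_0,-a_0\}$ and 2-TS plays $a_1$ in
both of its first two rounds. Lemma~\ref{lem:script}(ii) gives
$\RTW\ge(T-2)\eta/256\ge c\sqrt T$.

TS never plays $a_1$ a second time unless it knows that $A^\star=a_1$. So, as
long as the message does not determine $A^\star$, it gives $o$ conditional
probability at least $1/4$. Let $j=\lfloor1/(12\eta)\rfloor\ge\sqrt T$. By
Lemma~\ref{lem:script}(i), in each such round among the first $j$, TS plays $o$
with probability at least $1/(4e)\ge1/11$. The expected number of rounds played
without knowing $A^\star$ is therefore at most $11+Te^{-j/11}$, which is bounded
by an absolute constant. Each of these rounds costs at most $4\eta$.\qed

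\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

The ratio $x_t(a)$ is the density of one mixture of the laws $P_{A_t,\theta}$
with respect to another, so $x_t(a)\ge1/D$. Let $\lambda=1/k$. For $x\ge1/D$,
\[
x^{-\lambda}-1+\lambda(x-1)\le2\lambda D^2\,(x\log x-x+1),
\]
because both sides vanish to first order at $1$ and their second derivatives
satisfy the same inequality. Hence
\[
0\le\chi_t:=\sum_ap_t(a)x_t(a)^{-\lambda}-1\le2\lambda D^2\,\kl(p_{t+1}\|p_t).
\]
So~\eqref{eq:charge} holds, in the form
$\bE[\chi_t|H^t]\le\Phi(p_t)-\bE[\Phi(p_{t+1})|H^t]$, for the concave function
$\Phi(p)=1-2\lambda D^2(\log K-\ent(p))\in[1/2,1]$. Under $\bQ$, the action
$A_{t+1}$ is drawn from $p_t$. The three steps of~\eqref{eq:super} therefore
apply with $\bQ$ and $-\lambda$ in place of $\bP$ and $\lambda$. They give
$\bE_\bQ[L_T^{-1/k}]\le2$.

From the start of any odd round, the two actions of each pair have the same
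expected regret. By Lemma~\ref{lem:rvr}, the Cauchy--Schwarz inequality and the
chain rule, the remaining regret of 2-TS is at most $2\sqrt{2d(T/2)\log K}$. The
current pair adds at most $4$. Thus~\eqref{eq:future} holds with $\bQ$ and $V'$
in place of $\bP$ and $V$. H\"older's inequality and Lemma~\ref{lem:energy} now
give
\[
\big(\RTW\big)^{k+2}
\le\bE_\bQ[GL_T]\cdot\bE_\bQ\big[L_T^{-1/k}\big]^k\cdot\bE_\bQ[G^{k+1}]
\le\RTS\cdot2^k(k+1)!\,(V')^{k+1}
\le\RTS\cdot(2kV')^{k+1},
\]
which is the claim.\qed

\end{document}
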